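# A short proof and an exact condition for phase-balancing of grid-forming converters in linearized lossless networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we revisit the stability theorem of Nudehi and Groß for droop-controlled three-phase and single-phase converters coupled through lines and standard transformers. We use their linearized lossless model, with one normalization constant corrected, and their well-posedness assumption. In symmetrical components, the theorem reduces to showing that one complex number vanishes. This gives a short proof without any decomposition of the network. Two of the three original sufficient conditions are proved as stated. The third, a path condition, is false as stated, and we give two three-bus counterexamples. We replace it by a condition that makes the theorem necessary and sufficient for networks with at least one three-phase bus. The proof therefore covers every instance in which the original conclusion is true.

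## I. Introduction

A three-phase converter under droop control [2] imposes a balanced voltage by design. Single-phase converters do not, and they must obtain their $120^\circ$ spacing from feedback or from the network. Spontaneous balancing of three delta-connected converters was demonstrated in [3]. Nudehi and Groß [1] developed a small-signal model for general networks with both kinds of converters, and proposed a phase-balancing feedback that was later applied to fault ride through [4]. Their main result [1, Thm. 2] lists three conditions, each of which is claimed to ensure synchronization and balancing.

To the best of our knowledge, the argument in [1] is the only one available for this result. It starts with a rank computation for a generalized incidence matrix. It then determines the closed-loop nullspace for one radial network, for two coupled radial networks, and for a general network decomposed into radial pieces. Transformers are tracked through powers of a $6\times6$ matrix.

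Our main contribution is to replace these steps by one observation. In a basis attached to the nominal voltages, the negative-sequence coordinate of an equilibrium is the same complex number $q$ at every three-phase bus, and the equilibrium is balanced exactly when $q=0$. Each stability condition is a way of forcing $q=0$. This also reveals that the third condition of [1] is not sufficient, and shows what has to replace it.

The tools are classical. Symmetrical components are due to Fortescue [5], and the behavior of transformers in sequence networks is textbook material. The underlying spectral properties are used for balanced networks in [6] and for radial power flow models in [7]. The model, its sum-of-squares structure, and the passage from stability to a nullspace by Kron reduction [8] are taken from [1]. What we add is the short determination of that nullspace, the exact condition, and the counterexamples. No lemma of [1] is used.

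Section II recalls the original claim. Sections III and IV specify the network and the controls, and Section V contains the proof. Section VI presents the counterexamples, and Section VII concludes.

### Mathematical notation

We write $j=\sqrt{-1}$ and $\mathsf a=e^{2\pi j/3}$. The symbols $I$ and $\mathbf 1$ denote an identity matrix and a vector of ones of suitable size. Conjugation $\bar z$, the product $\odot$, and exponentials of vectors act entrywise. The cyclic shift is $C(z_1,z_2,z_3)=(z_2,z_3,z_1)$. Wye, grounded wye, and delta windings are denoted by $\mathrm Y$, $\mathrm{Y_g}$, and $\Delta$. Paths do not repeat nodes and ignore edge orientation unless stated otherwise.

## II. Motivation and problem setup

The control objective is that all converter angle deviations approach a common value and all voltage magnitude deviations approach zero. We call the set $\mathcal S$ of such states the *balanced subspace*. For a well-posed network (Assumption 1 below), [1, Thm. 2] asserts asymptotic stability with respect to $\mathcal S$ under any one of the following conditions.

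- **(C1)** Some three-phase converter uses standard droop control.
- **(C2)** Some three-phase converter bus uses generalized droop control with a positive balancing gain.
- **(C3)** Some path between two converter buses crosses at least one $\mathrm{Y_g}\Delta$ transformer, and crosses all of its $\mathrm{Y_g}\Delta$ transformers in the same direction.

Each condition requires a three-phase bus, so we assume throughout that the network has one.

## III. Power network model

This section restates the network model of [1] in complex coordinates.

### A. Power network topology

The network is a directed graph $\mathcal G=(\mathcal N,\mathcal E)$ with three-phase and single-phase nodes. *Exterior* nodes have converters on all phases. *Interior* nodes have no converters and zero power injection.

A branch $(i,k)$ has primary terminal $i$, secondary terminal $k$, and one of the types in Table I. Three-phase branches join three-phase nodes. A single-phase branch joins a single-phase node $i$ to one phase of a node $k$, selected by a standard unit vector $\mathcal I_{i,k}$.

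We call three-phase lines, $\mathrm{Y_gY_g}$ transformers, and single-phase branches *direct*. The set $\mathcal E_{\rm sync}$ consists of the direct branches and the $\mathrm{Y_g}\Delta$ transformers.

**Assumption 1 (Well-posed network [1]).**

1. $\mathcal G$ is simple and connected. From each interior node, some path in $\mathcal E_{\rm sync}$ leads to a three-phase exterior node and crosses every branch from primary to secondary.
2. Any two paths between the same three-phase nodes cross equally many transformers of each type, ratio, and orientation.
3. No path of single-phase branches connects three-phase nodes.

As in [1], items 2 and 3 are understood to exclude inconsistent phase shifts and phase connections, and the model is linearized at a balanced operating point with zero power flow. Its *nominal angles* $\theta_i^\star$ satisfy
$$\theta_i^\star=(\alpha_i,\ \alpha_i-2\pi/3,\ \alpha_i-4\pi/3)$$
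at three-phase nodes. Across a $\mathrm{Y_g}\Delta$ or $\mathrm Y\Delta$ transformer $(i,k)$ we have $\alpha_i=\alpha_k+\pi/6$. Every other branch connects phases with equal nominal angles.

### B. Linearized branch power flows

Let $\theta_i$ and $v_i$ collect the angle and magnitude deviations at node $i$, and set $z_i=\theta_i+jv_i$. Each branch has a susceptance $b_{i,k}>0$ and a *residual*
$$r_{i,k}=A_{i,k}z_i-B_{i,k}z_k,$$
defined by Table I and the matrices
$$\Pi=\tfrac13\big(2I-\mathsf aC-\mathsf a^2C^2\big),\qquad H=\tfrac12(I+C)+\tfrac{j}{2\sqrt3}(I-C).\tag{1}$$
The active and reactive power injections are
$$P_i=\tfrac12\nabla_{\theta_i}W,\qquad Q_i=\tfrac12\nabla_{v_i}W,\qquad W=\sum_{(i,k)\in\mathcal E}b_{i,k}\|r_{i,k}\|^2.\tag{2}$$

**Table I. Branch models. The last column is derived in Section III-C.**

| Type | $A_{i,k}$ | $B_{i,k}$ | $\rho_{i,k}$ |
|---|---|---|---|
| Three-phase line, $\mathrm{Y_gY_g}$ | $I$ | $I$ | $o_i-o_k$ |
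| $\mathrm{Y_g}\Delta$ | $I$ | $H$ | $o_i$ |
| $\mathrm{Y_gY}$, $\mathrm{YY}$, $\Delta\Delta$ | $\Pi$ | $\Pi$ | $0$ |
| $\mathrm Y\Delta$ | $\Pi$ | $H$ | $0$ |
| Single-phase branch | $1$ | $\mathcal I_{i,k}^{\mathsf T}$ | not used |

In terms of the real matrices in [1, eq. (4)], we have $\Pi=2(\mathsf P_1+j\mathsf P_2)^{\mathsf T}$ and $H=2(\mathsf P_3+j\mathsf P_4)^{\mathsf T}$. Thus Table I is [1, Table II] up to the factor $2$, which corrects a normalization. Without it, a common angle shift would drive power through a $\mathrm{Y_g}\Delta$ transformer, contrary to [1, Property 1]. For the other branches in which it appears, the factor only rescales $b_{i,k}$.

### C. Symmetrical components

For every node, let $u_i=e^{j\theta_i^\star}$ and $w_i=e^{2j\theta_i^\star}$. At a three-phase node, $\mathbf 1,w_i,u_i$ are eigenvectors of $C$ with eigenvalues $1,\mathsf a,\mathsf a^2$. Hence there is a unique expansion
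$$z_i=p_i\mathbf 1+q_iw_i+o_iu_i.$$
The first-order change of the voltage phasor is $ju_i\odot\bar z_i=j(\bar p_iu_i+\bar q_i\bar u_i+\bar o_i\mathbf 1)$. Thus $p_i$, $q_i$, and $o_i$ represent its positive, negative, and zero sequence.

Substituting the eigenvalues of $C$ into (1) shows that, in this basis,
$$\Pi=\operatorname{diag}(1,1,0),\qquad H=\operatorname{diag}(1,e^{j\pi/3},0).$$
The branches with $B_{i,k}=H$ have $w_i=e^{j\pi/3}w_k=Hw_k$. All other three-phase branches have $w_i=w_k$ and $u_i=u_k$. Therefore every three-phase branch satisfies
$$r_{i,k}=(p_i-p_k)\mathbf 1+(q_i-q_k)w_i+\rho_{i,k}u_i,\tag{3}$$
with $\rho_{i,k}$ as in Table I. Moreover, $\bar w_i=e^{-3j\alpha_i}u_i$ and $\bar u_i=e^{-3j\alpha_i}w_i$. Comparing $z_i$ with $\bar z_i$ gives
$$z_i\in\mathbb R^3\quad\Longrightarrow\quad p_i\in\mathbb R\ \text{ and }\ |o_i|=|q_i|.\tag{4}$$

## IV. Grid-forming power converter control

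We consider the three controls of [1], with droop coefficient $m_d>0$ and time constant $\tau>0$. *Generalized three-phase droop control* with balancing gain $k_{{\rm bal},i}\ge0$ is
$$\dot\theta_i=-m_dP_i-k_{{\rm bal},i}\Lambda\theta_i,\qquad \dot v_i=-m_dQ_i-\tfrac1\tau v_i-k_{{\rm bal},i}\Lambda v_i,\tag{5}$$
where $\Lambda=\frac14(I-C)^{\mathsf T}(I-C)$. *Single-phase droop control* is the scalar version of (5) without the balancing terms. In both cases the state is $x_i=(\theta_i,v_i)$.

*Standard three-phase droop control* has the state $x_i=(\gamma_i,\vartheta_i)\in\mathbb R^2$ and is given by
$$z_i=(\gamma_i+j\vartheta_i)\mathbf 1,\qquad \dot\gamma_i=-m_d\mathbf 1^{\mathsf T}P_i,\qquad \dot\vartheta_i=-m_d\mathbf 1^{\mathsf T}Q_i-\tfrac1\tau\vartheta_i.\tag{6}$$

## V. Stability conditions

We first write the closed loop as a gradient flow and then determine the zeros of its energy.

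### A. Overall system dynamics

Let $x$ collect the converter states, and let $y$ collect $(\theta_i,v_i)$ over the interior nodes. Define
$$U(x,y)=m_dW+\sum_{i\ \text{exterior}}U_i(x_i).$$
Here $U_i=\frac1\tau\vartheta_i^2$ under (6), and $U_i=\frac1\tau\|v_i\|^2+\frac14k_{{\rm bal},i}\|(I-C)z_i\|^2$ under (5), with the last term absent at single-phase nodes. By (2), the controls and the zero interior injections read
$$\dot x=-\tfrac12\nabla_xU,\qquad 0=\nabla_yU.\tag{7}$$
Eliminating $y$ gives the reduced dynamics of [1]. We retain the term $\vartheta_i/\tau$, which belongs to the control law in [1] but is omitted from the closed-loop matrix displayed there.

Since $U$ is a sum of squares, it vanishes exactly when

- **(Z1)** all residuals vanish,
- **(Z2)** $z_i$ is real at every exterior node, and
- **(Z3)** $z_i$ is a multiple of $\mathbf 1$ at every node that uses (6) or has $k_{{\rm bal},i}>0$.

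### B. Preliminary results

**Lemma 1 (Propagation of constants).** *Let Assumption 1 and (Z1) hold, and let $c\in\mathbb C$. If $z_i=c\mathbf 1$ at all three-phase exterior nodes, then $z_i=c\mathbf 1$ at all nodes.*

*Proof.* On a branch in $\mathcal E_{\rm sync}$, (Z1) reads $z_i=B_{i,k}z_k$, and $B_{i,k}\mathbf 1=\mathbf 1$. Following the paths of Assumption 1.1 backwards gives the claim at all interior nodes. Each remaining node is joined to a three-phase node by single-phase branches, and these equate $z$ on the phases they connect. ∎

**Lemma 2 (Reduced dynamics).** *Under Assumption 1, (7) reduces to $\dot x=-Lx$ with $L$ symmetric and positive semidefinite. Moreover, $Lx=0$ if and only if $U(x,y)=0$ for some $y$.*

*Proof.* Let $M\succcurlyeq0$ be the symmetric matrix of $U$, partitioned according to $(x,y)$. If $U(0,y)=0$, then $y=0$ by Lemma 1 with $c=0$. Hence $M_{yy}\succ0$, and (7) gives $\dot x=-Lx$ with $L=M_{xx}-M_{xy}M_{yy}^{-1}M_{yx}$. Completing the square yields $x^{\mathsf T}Lx=\min_yU(x,y)$, which implies the remaining claims. ∎

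### C. Main result

**Definition 1 (Grounded converter phase).** A node is *grounded* if it is the primary terminal of a $\mathrm{Y_g}\Delta$ transformer or is joined to such a terminal by a path of direct branches. Each phase of a grounded exterior node is a *grounded converter phase*.

**Theorem 1 (Asymptotic stability).** *Consider a network that satisfies Assumption 1 and has a three-phase node. The dynamics $\dot x=-Lx$ are asymptotically stable with respect to $\mathcal S$ if and only if (C1), (C2), or the following condition holds:*

- **(C3′)** *There are two grounded converter phases whose nominal angles do not differ by a multiple of $\pi/2$.*

*In that case, every solution converges exponentially to the orthogonal projection of $x(0)$ onto $\mathcal S$.*

*Proof.* Real constant profiles $z_i=c\mathbf 1$ satisfy (Z1)–(Z3), so $\mathcal S\subseteq\ker L$. By Lemma 2 and the spectral theorem, $x(t)$ converges exponentially to the orthogonal projection of $x(0)$ onto $\ker L$, and its distance to $\ker L$ never increases. It remains to decide when $\ker L=\mathcal S$. Note that a three-phase exterior node exists by Assumption 1.1.

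*Sufficiency.* Let $z$ satisfy (Z1)–(Z3). By Assumptions 1.1 and 1.3, the three-phase nodes are connected through three-phase branches. Hence (3) shows that $p_i=p$ and $q_i=q$ do not depend on $i$. By (Z2) and (4), $p$ is real. We claim that $q=0$.

Under (C1) or (C2), this is immediate from (Z3).

Under (C3′), we use that (3) gives $o_i=0$, that is, $z_i=p\mathbf 1+qw_i$, at the primary terminal of every $\mathrm{Y_g}\Delta$ transformer. Direct branches equate both $z$ and $w$ on the phases they connect, and a path that leaves the three-phase nodes cannot return to them (Assumption 1.3). Thus $z_i=p\mathbf 1+qw_i$ at every grounded node. If $\beta$ and $\beta'$ are the two angles in (C3′), then $qe^{2j\beta}$ and $qe^{2j\beta'}$ are real by (Z2). Since $e^{2j(\beta-\beta')}$ is not real, $q=0$.

Now (4) gives $o_i=0$, and hence $z_i=p\mathbf 1$, at every three-phase exterior node. By Lemma 1, $z_i=p\mathbf 1$ everywhere, so $x\in\mathcal S$.

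*Necessity.* Suppose that all three conditions fail. Then (Z3) is void, and the nominal angles of all grounded converter phases, if there are any, are congruent to some $\beta$ modulo $\pi/2$. Let $q=e^{-2j\beta}$ and
$$z_i=\begin{cases}qw_i,& i\text{ grounded},\\ qw_i+\overline{qw_i},&\text{otherwise}.\end{cases}\tag{8}$$
This profile satisfies (Z2). The ends of a direct branch are both grounded or both not grounded, and the connected phases have equal nominal angles, so its residual vanishes. Every three-phase node has $p_i=0$ and $q_i=q$, and the grounded ones have $o_i=0$. By (3), the other residuals vanish as well. Thus (8) defines a state in $\ker L$, which lies outside $\mathcal S$ because $q\ne0$. ∎

### D. Interpretation of the stability conditions

*1) Balancing by control.* Conditions (C1) and (C2) are those of [1], unchanged. Either one removes the negative sequence at one bus, and therefore at all buses.

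*2) Self-balancing.* At equilibrium, voltage droop restores the nominal magnitude on every converter phase. By (4), a three-phase converter bus can then carry a negative sequence only together with a zero sequence of the same size. A $\mathrm{Y_g}\Delta$ transformer shorts the zero sequence on its primary side, and so removes both, provided that the converters can reach it through direct branches. This gives a valid form of the path condition.

**Corollary 1 (Path condition).** *Let Assumption 1 hold, and suppose that (C3) holds for a path in $\mathcal E_{\rm sync}$ between three-phase exterior nodes. Then $\dot x=-Lx$ is asymptotically stable with respect to $\mathcal S$.*

*Proof.* Follow the path in the direction that crosses its $\mathrm{Y_g}\Delta$ transformers from primary to secondary. The branches before the first of them are direct, so the initial node is grounded. Two of its nominal angles differ by $2\pi/3$, which gives (C3′). ∎

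All other instances of (C3) are decided by Theorem 1.

## VI. Case studies

The following networks satisfy Assumption 1 and (C3) but have unbalanced equilibria. They also show that neither restriction on the path in Corollary 1 can simply be dropped.

### A. Description of the system under study

Node 2 is a three-phase exterior node using (5) with $k_{{\rm bal},2}=0$. Node 3 is a three-phase interior node, and $(3,2)$ is a $\mathrm{Y_g}\Delta$ transformer. An exterior node 1 is attached to node 3 as specified below. The graph is a tree, the branch $(3,2)$ is the path required by Assumption 1.1, and the path $1,3,2$ satisfies (C3). Let
$$z_2=(2,-1,-1),\qquad z_3=Hz_2=(e^{j\pi/3},-1,e^{-j\pi/3}),$$
so that $r_{3,2}=0$.

### B. Case 1: Three-phase node behind a delta-delta transformer

Let node 1 be three-phase and use (5) with $k_{{\rm bal},1}=0$. Let $(1,3)$ be a $\Delta\Delta$ transformer, and take $z_1=(1,-2,1)$. Then
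$$z_1-z_3=e^{-j\pi/3}(1,\mathsf a^2,\mathsf a)\in\ker\Pi,$$
so $r_{1,3}=0$. Both $z_1$ and $z_2$ are real, and hence $U=0$. Every nonzero real multiple of this state is an equilibrium outside $\mathcal S$.

This case locates the gap in [1]. The second part of the proof of [1, Lemma 3] transports the entire voltage vector from one exterior node to the other. A $\Delta\Delta$ transformer, however, leaves the zero sequence unconstrained.

### C. Case 2: One converter on a single-phase branch

Let node 1 be single-phase and connected to the second phase of node 3. The path $1,3,2$ now lies in $\mathcal E_{\rm sync}$. With $z_1=-1$ we again have $U=0$ and an equilibrium outside $\mathcal S$. Here there is only one grounded converter phase. By Theorem 1, attaching a second single-phase converter node to another phase of node 3 makes the system asymptotically stable with respect to $\mathcal S$.

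Neither counterexample depends on the normalization in Section III-B. With the matrices as printed in [1], it suffices to double $z_2$.

## VII. Summary and outlook

For the linearized lossless model of [1], with its normalization corrected and under its well-posedness assumption, phase-balancing is decided by one negative-sequence coordinate. This gives a short proof of stability under the first two conditions of [1, Thm. 2]. The third condition is not sufficient as stated. It is sufficient for paths in $\mathcal E_{\rm sync}$ between three-phase converter buses, and replacing it by (C3′) makes the theorem an equivalence for networks with a three-phase bus. Resistive branches and loaded operating points are not covered, and extending the criterion to them is a natural next step.
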